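# On the Algorithmic Azuma Inequality of Srivastav and Stangier

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 60G42, 68Q25, 68W20
Keywords: derandomization, pessimistic estimators, discrete martingales, Gaussian moments

**Abstract**

Srivastav and Stangier constructed pessimistic estimators in the RAM model for functions on a finite product space that have bounded martingale differences and efficiently computable conditional expectations. Their proof starts from the exponential bound behind Azuma's inequality and then approximates exponentials, logarithms and square roots. We give a short, self-contained proof of their theorem in which nothing is approximated. The estimator is a single even moment of a Gaussian variable. It is a polynomial, and a three-term recurrence evaluates it exactly. One estimator serves for the upper, lower and two-sided deviation, and the deviation bound is slightly smaller than the original one. With unit-cost arithmetic on numbers of polynomial length, and after linear-time preprocessing, an evaluation at failure probability $\delta$ costs $O(\lceil\log\frac1\delta\rceil)$ operations beyond the conditional expectations.

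## 1 Introduction

The method of conditional probabilities, due to Erdős and Selfridge [5] and Spencer [14], finds a good point of a product space by fixing one coordinate at a time. Raghavan [11] showed that the conditional probability of failure need not be known. A computable upper bound that does not increase on average, called a pessimistic estimator, is enough.

Srivastav and Stangier ([15], Theorem 3.15; see also [16]) constructed such estimators for functions $f$ with bounded martingale differences and efficiently computable conditional expectations. If exact real functions are allowed, an estimator can be read off from the proof of Azuma's inequality [1]. Potentials of this kind remain in use, for example in [3], where the cost measured is communication. The difficulty in the theorem is that the estimator must be computed with rational arithmetic.

For this reason the proof in [15] has four parts:

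- the analysis of the exponential estimator;
- a perturbation argument that makes room for numerical errors;
- approximation schemes for $\exp$, $\ln$ and the square root;
- an analysis of the errors and encoding lengths when these schemes are composed.

The same authors treated weighted sums of Bernoulli trials in [17]. Doerr [4] later gave a simpler and faster derandomization for the rounding of linear forms. We know of no earlier proof of the martingale theorem that avoids numerical approximation.

This paper gives such a proof. Let $d_1,\dots,d_n$ bound the martingale differences, let $\Delta=\sum_k d_k^2>0$, and let $Z$ be a standard Gaussian variable. After $k$ coordinates are fixed, let $s$ be the conditional expectation of $f-\mathbb E(f)$ and let $v=\sum_{j>k}d_j^2$. Our **estimator** is a constant multiple of

$$\mathbb E\,(s+\sqrt v\,Z)^{2q}.$$

This is a polynomial in $s$ and $v$ with integer coefficients. A convexity argument shows that it does not increase on average, and an elementary inequality selects $q$. The last three parts of the original proof are replaced by this choice of $q$ and a three-term recurrence. We use neither Azuma's inequality nor any lemma of [15].

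The **resulting theorem** is somewhat stronger than the original. At failure probability $\delta$ the two-sided deviation is $\sqrt{2\Delta\ln(\sqrt e/\delta)}$ in place of $\sqrt{2\Delta\ln(4/\delta)}$. The polynomial bounds on $\|f\|_\infty$ and $1/\Delta$ assumed in [15] are not needed.

The ingredients have a long history. Bounding a convex function by its chord is the argument of Hoeffding [6] and Azuma [1]. Comparing even moments of signs and Gaussians is the classical proof of Khinchin's inequality. Pinelis [10] proves Gaussian comparison for martingales with much larger classes of test functions. Our polynomials are the heat polynomials of Rosenbloom and Widder [12]. That a well-chosen moment does as well as the exponential bound is known from Philips and Nelson [9] and, for symmetric polynomials, from Schmidt, Siegel and Srinivasan [13].

On the algorithmic side, Berger and Rompel [2] and Motwani, Naor and Naor [8] used high moments for parallel derandomization. Potentials obtained by Gaussian smoothing appear in online prediction, see Kobzar, Kohn and Wang [7]. Closest in spirit is the work of Wang, Lau and Zhou [18], who derandomize matrix inequalities by comparing even moments with those of a free semicircular model, up to additive errors. Our contribution is the observation that one heat polynomial yields the whole theorem of [15], including its constants and complexity bounds.

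Section 2 fixes the model and states that theorem. Section 3 contains the proof, and Section 4 gives two applications.

## 2 The Derandomization Problem

We use the RAM model of [15]. Time is the number of arithmetic operations and comparisons, and all numbers must have polynomial encoding length. We write $\log$ for the logarithm to base 2. For $0<\delta<1$ put

$$\ell=\lceil\log\tfrac1\delta\rceil\ge1 .$$

In complexity bounds, the factor $\log\frac1\delta$ of [15] is read as $\ell$.

Let $\Omega=\{0,\dots,m-1\}^n$ carry a product measure $\mathbb P$. Coordinate values of probability zero are discarded. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ coordinates. The next definition is Definition 3.2 of [15] in the language of conditional expectations.

**Definition 2.1** *Let $B\subseteq\Omega$ and $0<\delta<1$. Let $U_1,\dots,U_n$ be functions on $\Omega$, where $U_k$ depends only on the first $k$ coordinates. They form a weak pessimistic estimator for $B$ if*

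*(i) $\mathbb P(B\mid\mathcal F_k)\le U_k$ for $1\le k\le n$,*

*(ii) $\mathbb E(U_k\mid\mathcal F_{k-1})\le U_{k-1}$ for $2\le k\le n$,*

*(iii) $\min_j U_1(j)\le\delta$.*

*They form a pessimistic estimator if, in addition, each value $U_k(\omega)$ can be computed in the RAM model in time polynomial in $n$, $m$ and $\ell$.*

**Definition 2.2 (Algorithm D-WALK)** *For $k=1,\dots,n$, let $\omega_k$ be a value $j$ that minimizes $U_k(\omega_1,\dots,\omega_{k-1},j)$. Output $\omega$.*

A minimum is at most an average, so (ii) and (iii) give $U_n(\omega)\le\dots\le U_1(\omega)\le\delta<1$. By (i) with $k=n$, the output lies outside $B$.

From now on let $f:\Omega\to\mathbb Q$ and $f_k=\mathbb E(f\mid\mathcal F_k)$, so that $f_0=\mathbb E(f)$ and $f_n=f$. We are given rationals $d_k\ge0$ with

$$|f_k-f_{k-1}|\le d_k\qquad(1\le k\le n).$$

Put $v_k=\sum_{j>k}d_j^2$ and $\Delta=v_0$. Let $p_2$ be a polynomial in $n,m$, and let $p_3$ be a polynomial in $n,m$ and the encoding length of the data defining $f$. Hypotheses (ii) and (iii) of [15], Theorem 3.15, are the following.

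**(C)** *Each value $f_k(\omega)$ can be computed in time $p_2$ with numbers of encoding length at most $p_3$.*

We also keep the conventions used in the proof in [15].

- Condition (C) includes $k=0$.
- The $d_k$ have encoding length $O(p_3)$, and $\delta$ has encoding length $O(\ell)$. The condition on $\delta$ is removed in a remark in Section 3.
- The sums $v_k$ are not charged to the time of a single evaluation. We tabulate them once in time $O(n)$, and we do charge this to D-WALK.
- The workspace of the given routine in (C) is not added to the space. Our space bound counts the total encoding length of all other numbers, including the table.

**Theorem 2.3 (Srivastav and Stangier [15], Theorem 3.15)** *Assume (C), $\|f\|_\infty\le p_1$ and $\Delta\ge1/p_4$, where $p_1,p_2,p_4$ are polynomials in $n,m$ bounded below by a constant $c>0$. Let $0<\delta<1$ and $\epsilon_i=\sqrt{2\Delta\ln(2i/\delta)}$ for $i=1,2$.*

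*(a) Each of the events*

$$f-\mathbb E(f)>\epsilon_1,\qquad f-\mathbb E(f)<-\epsilon_1,\qquad |f-\mathbb E(f)|>\epsilon_2$$

*has a pessimistic estimator computable in time $O(\ell\,[p_1p_4+\log n]+p_2)$ and space $O(\ell^3p_3[p_1p_4+n]^2)$.*

*(b) For each of these events, D-WALK finds a point outside it in time $O(nm(\ell\,[p_1p_4+\log n]+p_2))$.*

## 3 Pessimistic Estimators and Gaussian Moments

Let $Z$ be a standard Gaussian variable. Its odd moments vanish, and its even moments are $\mu_0=1$ and

$$\mu_j=\mathbb E(Z^{2j})=1\cdot3\cdots(2j-1)\ge1 .$$

Assume $\Delta>0$ and put

$$\epsilon=\sqrt{\Delta\,(1+2\ln\tfrac1\delta)},\qquad B=\{\,|f-\mathbb E(f)|\ge\epsilon\,\}.$$

**Definition 3.1** *For an integer $q\ge1$, real $s$ and $v\ge0$, let $H_q(s,v)=\mathbb E\,(s+\sqrt v\,Z)^{2q}$. Define*

$$U_k=\delta\,\frac{H_q(f_k-f_0,\,v_k)}{H_q(0,\Delta)}\qquad(0\le k\le n).$$

*Call $q$ admissible if $\mu_q\le\delta\,(1+2\ln\frac1\delta)^q$.*

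**Theorem 3.2** *An admissible $q\le\ell$ exists. For every admissible $q$, the functions $U_1,\dots,U_n$ form a weak pessimistic estimator for $B$.*

The proof rests on two lemmas. The first handles one step of the martingale, and the second chooses the degree.

**Lemma 3.3** *If $\mathbb E(X)=0$ and $|X|\le d$, then $\mathbb E\,H_q(s+X,v)\le H_q(s,v+d^2)$.*

**Proof.** We may assume $d>0$. Take standard Gaussians $Z,Z'$ such that $X,Z,Z'$ are independent. For real $y$, the convex function $x\mapsto(y+x)^{2q}$ lies below its chord on $[-d,d]$. Since $\mathbb E(X)=0$,

$$\mathbb E\,(y+X)^{2q}\le\frac{(y+d)^{2q}+(y-d)^{2q}}2=\sum_{j=0}^q\binom{2q}{2j}y^{2q-2j}d^{2j}\le\mathbb E\,(y+dZ')^{2q}.$$

The last step holds because the terms are nonnegative and $\mu_j\ge1$. Now put $y=s+\sqrt v\,Z$ and average over $Z$. The claim follows because $\sqrt v\,Z+dZ'$ is a centred Gaussian of variance $v+d^2$. □

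**Lemma 3.4** *An admissible $q\le\ell$ can be found in time $O(\ell)$ with numbers of encoding length $O(\ell^2)$.*

**Proof.** Let $b_j=(2j+1)^j/\mu_j$, so that $b_0=1$. For $j\ge1$ we have $b_{j-1}=(2j-1)^j/\mu_j$. The inequality $\ln\frac{1+x}{1-x}\ge2x$ at $x=\frac1{2j}$ gives

$$\ln\frac{b_j}{b_{j-1}}=j\ln\frac{2j+1}{2j-1}\ge1 .$$

Hence $b_j\ge e^j$ for all $j\ge0$. In particular $b_0<1/\delta\le b_\ell$, so there is a $q\in\{1,\dots,\ell\}$ with

$$b_{q-1}<1/\delta\le b_q. \tag{1}$$

Define $r>0$ by $r^q/\mu_q=1/\delta$. Then (1) says that $2q-1<r\le2q+1$. The concave function

$$g(x)=\ln\frac{x^q}{\mu_q}-\frac{x-1}2$$

satisfies $g(2q-1)=\ln b_{q-1}-(q-1)\ge0$ and $g(2q+1)=\ln b_q-q\ge0$. Therefore $g(r)\ge0$, that is, $r\le1+2\ln\frac1\delta$. Since $\mu_q=\delta r^q$, this $q$ is admissible.

The algorithm only has to find a $q$ satisfying the rational condition (1). Compute $\ell$ by doubling, tabulate $\mu_0,\dots,\mu_\ell$, and use binary search, computing each required $b_j$ by repeated squaring. This takes $O(\ell+\log^2\ell)=O(\ell)$ operations on numbers of length $O(\ell\log2\ell)$. □

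**Proof of Theorem 3.2.** Lemma 3.4 gives an admissible $q\le\ell$. Now let $q$ be any admissible integer. Conditionally on $\mathcal F_{k-1}$, apply Lemma 3.3 with $X=f_k-f_{k-1}$, $s=f_{k-1}-f_0$, $v=v_k$ and $d=d_k$. This gives

$$\mathbb E(U_k\mid\mathcal F_{k-1})\le U_{k-1}\qquad(1\le k\le n), \tag{2}$$

which contains condition (ii). Since $U_0=\delta$, the case $k=1$ gives (iii).

Next, $v_n=0$ and $H_q(0,\Delta)=\mu_q\Delta^q$. By admissibility,

$$U_n=\frac{\delta\,(f-f_0)^{2q}}{\mu_q\Delta^q}\ge\Big(\frac{f-f_0}{\epsilon}\Big)^{2q}\ge\mathbf 1_B. \tag{3}$$

By (3) and repeated use of (2), $\mathbb P(B\mid\mathcal F_k)\le\mathbb E(U_n\mid\mathcal F_k)\le U_k$. This is (i). □

For the main theorem it remains to evaluate $U_k$.

**Theorem 3.5** *Assume (C) and $\Delta>0$, with the conventions of Section 2. Let $0<\delta<1$ and take $q$ from Lemma 3.4.*

*(a) The functions $U_k$ form a pessimistic estimator for $B$. Each value can be computed exactly in time $O(\ell+p_2)$ and space $O(\ell^3n^2p_3)$.*

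*(b) D-WALK finds an $\omega$ with $|f(\omega)-\mathbb E(f)|<\sqrt{\Delta(1+2\ln\frac1\delta)}$ in time $O(nm(\ell+p_2))$.*

**Proof.** (a) Store the table of the $v_k$ over a common denominator. Its entries have length $O(np_3)$. Compute $s=f_k(\omega)-f_0$ in time $O(p_2)$, and let $D$ be the product of the denominator of $s$ and that of the table. Since $H_q(Ds,D^2v)=D^{2q}H_q(s,v)$,

$$U_k(\omega)=\delta\,\frac{H_q(Ds,D^2v_k)}{H_q(0,D^2\Delta)} .$$

So it suffices to evaluate $H_q(a,w)$ for integers $a$ and $w\ge0$ of length $O(np_3)$.

Put $h_j=\mathbb E\,(a+\sqrt w\,Z)^j$. Integration by parts gives $\mathbb E(ZP(Z))=\mathbb E(P'(Z))$ for every polynomial $P$. Hence

$$h_0=1,\qquad h_1=a,\qquad h_{j+1}=a\,h_j+j\,w\,h_{j-1}.$$

This yields $H_q(a,w)=h_{2q}$ in $O(\ell)$ integer operations. By induction, $|h_j|\le(1+|a|+2qw)^j$ for $j\le2q$, so each $h_j$ has length $O(\ell^2np_3)$. Including the table and Lemma 3.4, we create $O(n+\ell)$ numbers of at most this length. The space is therefore $O(\ell^3n^2p_3)$. Together with Theorem 3.2 this proves (a).

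(b) D-WALK builds the table in time $O(n)$ and then makes at most $nm$ evaluations. □

**Proof of Theorem 2.3.** The hypothesis $\Delta\ge1/p_4$ gives $\Delta>0$. Since $1<2\ln2$, we have $\epsilon<\epsilon_1<\epsilon_2$. Thus all three events are contained in $B$, and an estimator for $B$ is an estimator for each of them. Since $p_1p_4\ge c^2$, the bounds of Theorem 3.5 lie within the stated ones. □

**Remark** In Theorem 2.3 the encoding length of $\delta$ is immaterial. Replace $\delta$ by $\delta'=5/\lceil5/\delta\rceil$, which has length $O(\ell)$ and satisfies $\frac56\delta<\delta'\le\delta$. Because $\frac65\sqrt e<2$, the deviation $\epsilon$ belonging to $\delta'$ is still below $\epsilon_1$.

Estimators with small $\delta$ are useful because they can be added.

**Corollary 3.6** *Let $N\ge2$, and let $f^{(1)},\dots,f^{(N)}$ be functions on $\Omega$ that satisfy the hypotheses of Theorem 3.5, with sums $\Delta_1,\dots,\Delta_N$. In time $O(Nnm(\log N+p_2))$ one can find an $\omega$ with*

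$$|f^{(i)}(\omega)-\mathbb E(f^{(i)})|\le\sqrt{\Delta_i\,(1+2\ln N)}\qquad(1\le i\le N).$$

**Proof.** Take $\delta=1/N$ and run D-WALK on the sum of the $N$ estimators. The sum equals 1 at $k=0$, and by (2) it never increases along the walk. Its terms are nonnegative, so $U_n^{(i)}(\omega)\le1$ for every $i$. Now apply the first inequality in (3). □

## 4 Applications

### Lattice Approximation

**Theorem 4.1** *Let $N\ge2$, let $A=(a_{ij})$ be a rational $N\times n$ matrix with entries in $[0,1]$, and let $y\in[0,1]^n$ be rational. In time $O(Nn\log N)$ one can find an $x\in\{0,1\}^n$ with*

$$\|A(x-y)\|_\infty\le\sqrt{n\,(1+2\ln N)}.$$

**Proof.** Let $\mathbb P(x_j=1)=y_j$ and $f^{(i)}(x)=(Ax)_i$. Then

$$f^{(i)}_k-f^{(i)}_0=\sum_{j\le k}a_{ij}(x_j-y_j),$$

so we may take $d_k=1$. Each of these sums is updated in constant time per step of the walk. Hence the algorithm of Corollary 3.6 runs with $O(1)$ in place of $p_2$. □

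**Remark** In this notation, the lattice approximation algorithm of [15] takes time $O(n^2N\log N)$. Nearly linear time for rounding linear forms in the RAM model was already achieved by Doerr [4].

### Quadratic Functions

**Theorem 4.2** *Let $f$ be a rational quadratic polynomial on $\{0,1\}^n$, and let the product measure have rational probabilities. Suppose that changing coordinate $k$ changes $f$ by at most the rational number $d_k$, and that $\Delta>0$. Then $B$ has a pessimistic estimator computable in time $O(n^2+\ell)$, and D-WALK runs in time $O(n^3+n\ell)$.*

**Proof.** By independence, $f_k-f_{k-1}$ is an average of differences $f(x)-f(x')$ in which $x$ and $x'$ agree outside coordinate $k$. Hence $|f_k-f_{k-1}|\le d_k$. To compute $f_k$, replace each $x_j^2$ by $x_j$ and substitute $\mathbb P(x_j=1)$ for every unfixed variable. Thus (C) holds with $p_2=O(n^2)$, and Theorem 3.5 applies. □

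The corresponding times in [15], Corollary 3.16, are $O(n^2\ell)$ and $O(n^3\ell)$.

## 5 Concluding Remarks

(a) For $q=1$ we have $H_1(s,v)=s^2+v$, the familiar second-moment potential. It already finds a point with $|f-\mathbb E(f)|\le\sqrt\Delta$ for a single function. The higher degrees are what give part (a) of the theorem for small $\delta$, and with it the simultaneous bound of Corollary 3.6.

(b) Section 3 does not use the independence of the coordinates. It applies to any measure on $\Omega$ under the same hypotheses, provided D-WALK is restricted to extensions of positive probability.

(c) Like Azuma's inequality, our estimator sees only the bounds $d_k$. We make no claim about the sharper Chernoff-type bounds for sums with small mean that are treated in [11] and [17].
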